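# A SCHWARZ METHOD OF ALMOST LINEAR COST FOR OBSTACLE PROBLEMS WITH NONSYMMETRIC M-MATRICES AND GROWING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Schwarz method for discrete obstacle problems with a nonsingular M-matrix, which need be neither symmetric nor diagonally dominant. The method chooses its own subdomains, all inside the unknown noncoincidence set, and solves only linear problems on them. Let $N$ count the nonzero entries in the columns belonging to that set, and let $\kappa$ be a known bound for the inverse of the normalized matrix on that set. Given the nodes with positive load, each cycle halves the maximum norm of the error in $N^{1+o(1)}$ expected arithmetic operations, provided that $\ln\kappa\le N^{o(1)}$. If the load increases and the matrix entries decrease one at a time, the method also follows the whole sequence of solutions to a fixed componentwise tolerance. For polynomially bounded data this costs $N^{1+o(1)}$ expected operations in total, plus a constant for each change.

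*Key words and phrases.* Variational inequalities, obstacle problems, M-matrices, domain decomposition methods, local algorithms.

## 1. INTRODUCTION

Domain decomposition methods replace one large problem by many small ones. The subdomains are usually fixed in advance, and the theory estimates how many sweeps over them are needed. The cost, however, is determined by the total size of the subdomain problems that are solved, and one may ask how small this total can be made.

The question has a particular form for variational inequalities. In filtration, lubrication, Hele-Shaw flow and optimal stopping, the solution equals a known obstacle except on an unknown region, the noncoincidence set. This region may be a small part of the domain, and it may grow as the data change. In the presence of convection or drift the problem is not symmetric, and there is no energy to minimize.

Schwarz and multigrid methods for variational inequalities have been analyzed by Badea and Wang [4], Badea, Tai and Wang [3], Tai [18] and Park [17], among others; see also the survey of Gräser and Kornhuber [12]. These methods sweep over the entire domain. The analysis in [4], however, rests on an observation which suggests that this is unnecessary. Under a discrete maximum principle, iterates that start below the solution stay below it, and the local problems can then be written in terms of the error alone [4, Lemma 4.1 and Theorem 4.1]. An iteration started at the obstacle therefore never changes a value on the coincidence set.

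The classical way to exploit such monotonicity is due to Chandrasekaran [6]. One solves the linear problem on the current set, adds the nodes with positive residual, and repeats. This advances one layer of nodes at a time, so its cost can be quadratic in the size of the noncoincidence set.

Faster methods have been developed for symmetric problems, mainly in the study of graph diffusions. Chen, Peng and Wang [7] solve obstacle problems for graph Laplacians in time nearly linear in the size of the whole graph, and ask for a bound nearly linear in the size of the output. Bounds independent of the size of the graph are due to Andersen, Chung and Lang [2], Martínez-Rubio, Wirth and Pokutta [15], Wei and Yang [19], Cui, Wei and Yang [10], and Zhou [20]. They are either polynomial in a condition number or at least quadratic in the size of the support. The closest result to ours is that of Li, Xu, Yang and Zhou [13]. Working with idealized linear solves, they compute a $\xi$-approximate PageRank vector of an undirected unweighted graph in time $\xi^{-1-o(1)}$. For nonsymmetric matrices we know of no earlier bound that is subquadratic in the size of the noncoincidence set, independent of the size of the whole problem, and polylogarithmic in the condition number.

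Our aim is to prove an almost linear bound for general nonsingular M-matrices, and to show that it survives a monotone evolution of the data. Write the matrix as $I-P$ with $P\ge0$. Let $N$ be the number of noncoincidence nodes plus the number of nonzero entries in their columns of $P$. Let $\kappa\ge2$ be a known bound for the maximum norm of the inverse of the corresponding principal submatrix. We assume that the nodes with positive load are listed, and that loads and columns can be read on demand. For every $\beta\in(0,1]$, with an absolute constant $C$, we obtain two results.

* For fixed data, the maximum norm of the error is halved by linear solves on subdomains of total size at most $N^{1+\beta}(\ln 4N\kappa)^{C/\beta}$ (Theorem 3.2).
* Suppose that entries of $P$ and of the load $f$ increase one at a time, and that the matrix remains a nonsingular M-matrix. Given $\varepsilon\in(0,1]$ and $\theta>0$, the error at each node can be kept below $\varepsilon$ times the potential of $f^++\theta$ on the noncoincidence set. If $f\le R\theta$ with a known $R\ge2$, the subdomains used during the entire evolution have total size at most $N^{1+\beta}(\varepsilon^{-1}\ln 4N\kappa R)^{C/\beta}$, where $N$ and $\kappa$ refer to the final data (Theorem 3.1).

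With the randomized linear solver of [1], the same expressions bound the expected number of arithmetic operations, apart from a constant for each change of the data. No geometry, coarse space or strict complementarity is required. The estimates are asymptotic, and we make no claim about practical efficiency.

The method tolerates a certain residual, called the *reserve*, at each node of a subdomain. The reserve is computed from one primal and one adjoint problem. It is small enough to be neglected in the error. It is also large enough that, whenever it is exhausted on a set of nodes, a logarithmic potential rises in proportion to the size of that set. This construction, Lemma 2.3, is the main new ingredient.

The other ingredients have precedents. A uniform residual is deliberately retained in [19]. Our rule for merging subdomains follows Bentley and Saxe [5]. A recursion over the nodes whose values have become unreliable is used by Liu [14] for incremental shortest paths. The convexity argument in Lemma 2.3 is a stationary form of the relative entropy inequality of Michel, Mischler and Perthame [16].

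Section 2 describes the method and estimates its error and the size of its subdomains. Section 3 derives the two results above. Section 4 applies them to finite elements and to problems on directed graphs.

## 2. A GENERAL FRAMEWORK

### 2.1. The iterative scheme

Vectors are indexed by a finite set of nodes, and $v(i)$ is the value of $v$ at the node $i$. Inequalities, products, quotients and positive parts $v^+$ are taken componentwise. A scalar also stands for a constant vector, and $1_S$ is the indicator of a set $S$.

Let $A=I-P$, where $P=(p_{ij})\ge0$ has spectral radius less than one. We seek $u\ge0$ such that $(v-u)^T(Au-f)\ge0$ for all $v\ge0$, that is,

$$u\ge0,\qquad Au\ge f,\qquad u^T(Au-f)=0. \tag{2.1}$$

This problem has a unique solution [9]. Every one-sided obstacle problem with a nonsingular M-matrix takes this form after subtracting the obstacle and dividing each row by its diagonal entry. Define

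$$U=\{i:u(i)>0\},\qquad d(j)=1+\#\{i:p_{ij}>0\},\qquad \operatorname{vol}(S)=\sum_{j\in S}d(j),\qquad N=\operatorname{vol}(U).$$

For a set $S$ of nodes, let $G_S$ be the inverse of the principal submatrix of $A$ on $S$, extended by zero. By the Neumann series, $G_S$ is nonnegative, dominates the identity on $S$, and increases with $S$ and with $P$. We shall use repeatedly that

$$G_SAv=v\ \text{ if $v$ is supported in }S,\qquad (Av)(i)\le0\ \text{ if } v\ge0 \text{ and } v(i)=0. \tag{2.2}$$

An *update* increases one entry of $f$ or of $P$, keeping the spectral radius of $P$ below one. It may create a new nonzero entry. All symbols refer to the current data unless we say otherwise. A problem with fixed data is the case of no updates.

**Definition 2.1.** Let $S$ be nonempty, and let $\sigma$ be positive on $S$ and zero elsewhere. The *reserve* $c[S,\sigma]$ is given on $S$ by

$$g=G_S\sigma,\qquad g^*=G_S^T(d/g),\qquad c[S,\sigma]=d/g^*, \tag{2.3}$$

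and vanishes outside $S$.

The method has four parameters: a capacity $m\ge2$, a number of levels $L\ge1$, and tolerances $\varepsilon\in(0,1]$ and $\theta>0$. We put

$$k=m^{1/L},\qquad \lambda=2\ln(2m),\qquad \gamma=\frac{\varepsilon}{L\lambda},\qquad \delta=\frac{\gamma\theta}{8m}.$$

Each level $\ell=1,\dots,L$ holds a subdomain $S_\ell$, a correction $v_\ell$ and a reserve $c_\ell$. The subdomains may overlap. The approximation and its residual are

$$x=v_1+\dots+v_L,\qquad r=f-Ax.$$

For $0\le\ell\le L$, the load and the residual seen by level $\ell$ are

$$b_\ell=f-\sum_{j>\ell}(Av_j+c_j),\qquad r_\ell=r-\sum_{j>\ell}c_j=b_\ell-A(v_1+\dots+v_\ell). \tag{2.4}$$

**Algorithm 2.1.** *Start with $S_\ell=\emptyset$ and $v_\ell=c_\ell=0$ on all levels. As long as some node $i$ satisfies $r(i)>c_1(i)+\dots+c_L(i)$, choose such a node and perform the following step.*

1. *Find the smallest $\ell\ge1$ for which $S=\{i\}\cup S_1\cup\dots\cup S_\ell$ satisfies $\operatorname{vol}(S)\le k^\ell$. If there is no such $\ell\le L$, abort.*
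2. *Compute $w$, supported in $S$, such that*
$$w\ge0,\qquad Aw\le r_\ell\ \text{ on }S,\qquad w\ge G_Sr_\ell-\delta. \tag{2.5}$$
*Replace $S_\ell$ by $S$ and $v_\ell$ by $v_1+\dots+v_\ell+w$. For all $j<\ell$, set $S_j=\emptyset$ and $v_j=c_j=0$.*
3. *With $\sigma=(b_\ell^++\theta)1_S$, replace $c_\ell$ by any vector satisfying*
$$\tfrac14\gamma\,c[S,\sigma]\le c_\ell\le\gamma\,c[S,\sigma]. \tag{2.6}$$

*When no such node remains, $x$ is the output. After an update, resume from the current state.*

We call $\ell$ the level of the step and $S$ its subdomain. A step consists of three linear problems on $S$. With exact solvers one takes $w=G_Sr_\ell$ and $c_\ell=\gamma c[S,\sigma]$. The inequalities in (2.5) and (2.6) leave room for inexact ones.

### 2.2. Some auxiliary estimates

A vector $y\ge0$ is a *subsolution* if $f-Ay\ge0$ wherever $y>0$. The first lemma is the nonsymmetric form of the observation from [4] recalled in the introduction.

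**Lemma 2.1.** *Let $y$ be a subsolution and $s=f-Ay$.*

(a) *The error $u-y$ solves (2.1) with load $s$. Moreover, $s^+\le u-y=G_Us$. In particular, $y$ and $s^+$ are supported in $U$.*

(b) *For every $D\supset U$, we have $G_Ds^+\le G_Df^+$.*

(c) *The vector $y$ remains a subsolution after an update. Consequently, updates can only increase $u$, $U$ and $N$.*

*Proof.* On $B=\{y>u\}$ we have $y>0$, and hence $A(y-u)\le0$. By (2.2),

$$A(y-u)^+=A(y-u)+A(u-y)^+\le0\quad\text{on }B.$$

Applying $G_B$ gives $(y-u)^+\le0$. Thus $e=u-y$ is nonnegative and supported in $U$. Since $Ae-s=Au-f$ is nonnegative and vanishes on $U$, the vector $e$ solves (2.1) with load $s$, and $e=G_Us$. Also $s\le Ae\le e$. This proves (a).

Next, $s^+\le f^+-Ay$. Where $y>0$ this holds because $s^+=s$, and where $y=0$ it holds because $-Ay\ge0$. Therefore $G_Ds^+\le G_Df^+-y$, which gives (b).

An update can only increase $f-Ay$. Applying this to the old solution and using (a), we obtain (c). □

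**Lemma 2.2.** *Between the steps of Algorithm 2.1, the vectors $v_\ell$ and $c_\ell$ are nonnegative and supported in $S_\ell$, and*

$$S_\ell\subset U,\qquad Av_\ell\le b_\ell\ \text{ on }S_\ell, \tag{2.7}$$

$$r_\ell\ge0\ \text{ on }S_1\cup\dots\cup S_\ell, \tag{2.8}$$

$$G_Db_\ell^+\le G_Df^+\quad\text{for all }D\supset U. \tag{2.9}$$

*The approximation $x$ is a subsolution, condition (2.5) can always be met, and the algorithm can abort only if $N>m$.*

*Proof.* We first show that the sign and support properties, together with (2.7), imply (2.8). Since the reserves are nonnegative, $r_0\le r_1\le\dots\le r_L=r$. Let $i\in S_1\cup\dots\cup S_\ell$, and let $j$ be the smallest index with $i\in S_j$. Then $v_1+\dots+v_{j-1}$ vanishes at $i$, so (2.2) and (2.7) give

$$r_\ell(i)\ge r_j(i)=(b_j-Av_j)(i)-\big(A(v_1+\dots+v_{j-1})\big)(i)\ge0.$$

The case $\ell=L$ shows that $x$ is a subsolution.

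We now prove the sign and support properties and (2.7) by induction. They hold initially. An update increases $b_\ell$, decreases $Av_\ell$ and enlarges $U$, so it preserves them.

In a step, the chosen node satisfies $r(i)\ge r_0(i)>0$, and therefore lies in $U$ by Lemma 2.1(a). All the unions in part 1 are thus subsets of $U$. Since $k^L=m$, there is no abort if $N\le m$. By (2.8) and $r_0(i)>0$, we have $r_\ell\ge0$ on $S$, so $w=G_Sr_\ell$ satisfies (2.5). For any $w$ satisfying (2.5), the new correction is nonnegative and supported in $S$, and

$$b_\ell-A(v_1+\dots+v_\ell+w)=r_\ell-Aw\ge0\quad\text{on }S.$$

The step does not change $b_j$ for $j\ge\ell$, leaves the higher levels untouched, and empties the lower ones. This completes the induction.

Finally, $y=\sum_{j>\ell}v_j$ is either zero or the value of $x$ just after the last step of level greater than $\ell$. It is therefore a subsolution, by Lemma 2.1(c). Since $b_\ell\le f-Ay$, Lemma 2.1(b) gives (2.9). □

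The next lemma bounds the effect of the reserve from above at every node, and determines its effect exactly in a weighted sum.

**Lemma 2.3.** *Let $g$, $g^*$ and $c=c[S,\sigma]$ be as in (2.3). Then*

$$G_Sc\le2\ln\big(2\operatorname{vol}(S)\big)\,g, \tag{2.10}$$

*and for every $E\subset S$,*

$$\sum_{j\in S}d(j)\,\frac{\big(G_S(c1_E)\big)(j)}{g(j)}=\operatorname{vol}(E). \tag{2.11}$$

*Proof.* The left side of (2.11) equals $(g^*)^T(c1_E)$. This is $\operatorname{vol}(E)$, because $g^*c=d$ on $S$.

To prove (2.10), note that $g=\sigma+Pg$ on $S$. Hence, for any vector $\psi$ supported in $S$ and any $i\in S$,

$$\big(A(g\psi)\big)(i)=\sigma(i)\psi(i)+\sum_{j\in S}p_{ij}\,g(j)\big(\psi(i)-\psi(j)\big). \tag{2.12}$$

Let $\phi=(G_Sc)/g$ on $S$ and $\phi=0$ elsewhere, so that $A(g\phi)=c$ on $S$. The function $\Psi(t)=e^{t/2}-1$ is convex and vanishes at zero. Thus

$$\Psi(\phi(i))\le\Psi'(\phi(i))\,\phi(i),\qquad \Psi(\phi(i))-\Psi(\phi(j))\le\Psi'(\phi(i))\big(\phi(i)-\phi(j)\big).$$

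Using (2.12) first with $\psi=\Psi(\phi)$ and then with $\psi=\phi$, we obtain

$$A\big(g\Psi(\phi)\big)\le\Psi'(\phi)\,A(g\phi)=\Psi'(\phi)\,c\quad\text{on }S.$$

Multiply by $g^*$ and sum over $S$. Since $A^Tg^*=d/g$ and $g^*c=d$ on $S$, the result is

$$\sum_{j\in S}d(j)\big(e^{\phi(j)/2}-1\big)\le\frac12\sum_{j\in S}d(j)\,e^{\phi(j)/2}.$$

Therefore $\sum_{j\in S}d(j)e^{\phi(j)/2}\le2\operatorname{vol}(S)$. As $d\ge1$, this implies (2.10). □

An upper bound such as (2.10) remains valid when the subdomain and the matrix $P$ grow.

**Lemma 2.4.** *Let $s$ be supported in $S$, with $G_Ss\ge0$. Let $D\supset S$, and let $G'_D$ be formed from a matrix $P'\ge P$ of spectral radius less than one. Then $G'_Ds\ge0$.*

*Proof.* The vector $z=G_Ss$ satisfies $Az=s$ on $S$ and $Az\le0=s$ elsewhere. Hence $(I-P')z\le Az\le s$. Applying $G'_D$ gives $0\le z\le G'_Ds$. □

### 2.3. Convergence and work

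We first estimate the error of an output.

**Theorem 2.1.** *Every output $x$ of Algorithm 2.1 is a subsolution, and its residual satisfies*

$$G_Dr^+\le\varepsilon\,G_D(f^++\theta)\quad\text{for all }D\supset U. \tag{2.13}$$

*In particular,*

$$0\le u-x\le\varepsilon\,G_U(f^++\theta). \tag{2.14}$$

*Proof.* At an output we have $r^+\le c_1+\dots+c_L$. Consider a nonempty level $\ell$, and let $\sigma$ be the vector used when $c_\ell$ was computed. At that time $\operatorname{vol}(S_\ell)\le m$, so (2.6) and (2.10) gave $G_{S_\ell}(\gamma\lambda\sigma-c_\ell)\ge0$. By Lemma 2.4, $G_Dc_\ell\le\gamma\lambda G_D\sigma$ for the current data.

No step of higher level has occurred since then, so $b_\ell$ has changed only through updates, which increase it. Thus $\sigma\le b_\ell^++\theta$, and (2.9) yields

$$G_Dc_\ell\le\frac{\varepsilon}{L}\,G_D(f^++\theta).$$

Summing over $\ell$ proves (2.13). Lemma 2.1(a) then gives (2.14). □

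We now estimate the total size of the subdomains. No step occurs while $U$ is empty. When $U$ is nonempty, we set

$$H=\ln\big(2\theta^{-1}\|G_U(f^++\theta)\|_\infty\big).$$

Like $N$, this quantity can only increase under updates.

**Theorem 2.2.** *At any time, the subdomains of all the steps performed so far have total volume at most*

$$m^{1/L}\Big(2+\frac{48\,LH\ln(2m)}{\varepsilon}\Big)^{L}N. \tag{2.15}$$

*Here each volume is measured at the time of its step, and $N$ and $H$ refer to the current data. In particular, the algorithm reaches an output or aborts after finitely many steps.*

*Proof.* For a step of level $\ell$, let $F=\{i\}\cup S_1\cup\dots\cup S_{\ell-1}$, formed just before the step. We call $F$ its *incoming set*. We have $\operatorname{vol}(F)\ge k^{\ell-1}$, by the minimality of $\ell$ if $\ell\ge2$, and because $d\ge1$ if $\ell=1$. Hence

$$\operatorname{vol}(S)\le k\operatorname{vol}(F), \tag{2.16}$$

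and it suffices to estimate the incoming sets.

1\. A *period* of level $\ell$ is a maximal sequence of steps of level $\ell$ with no step of higher level between them. Number the steps of one period by $t=1,\dots,n$. Let $F^t$ and $S^t$ be the incoming set and the subdomain of step $t$, and let $v^t$ and $c^t$ be the resulting values of $v_\ell$ and $c_\ell$. Let $G^t$, $d^t$ and $\operatorname{vol}_t$ denote $G_{S^t}$, $d$ and $\operatorname{vol}$ for the data at that time. Finally, let $g^t=G^t(b_\ell^++\theta)$, again for the data at that time.

Level $\ell$ is empty before the period, so $S^1=F^1$ and $S^t=S^{t-1}\cup F^t$. During the period $b_\ell$ changes only through updates, and therefore $g^t\ge g^{t-1}$. By (2.7) and (2.9),

$$0\le v^t\le g^t,\qquad \theta\le g^t\le\tfrac12\theta e^H\quad\text{on }S^t.$$

Consequently all the terms of

$$\Phi_t=\sum_{j\in S^t}d^t(j)\ln\frac{g^t(j)+v^t(j)}{\theta}$$

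are nonnegative, and $\Phi_t\le H\operatorname{vol}_t(S^t)$.

2\. Let $t\ge2$ and $E=F^t\cap S^{t-1}$. We claim that

$$\Phi_t-\Phi_{t-1}\ge\frac{\gamma}{24}\operatorname{vol}_{t-1}(E). \tag{2.17}$$

Just before step $t$, we have $r_\ell\ge0$ on $S^t$ and $r_{\ell-1}\ge0$ on $F^t$. Both follow from (2.8) and from $r_0(i)>0$ at the chosen node. Since $r_\ell=r_{\ell-1}+c^{t-1}$, it follows that $r_\ell\ge c^{t-1}1_E$ on $S^t$. With $z=G^{t-1}(c^{t-1}1_E)$ we obtain $G^tr_\ell\ge z$, and (2.5) gives

$$v^t\ge v^{t-1}+(z-\delta)^+.$$

By (2.6) and (2.10), $z\le\gamma\lambda g^{t-1}\le g^{t-1}$. Recall that $g^{t-1}+v^{t-1}\le2g^{t-1}$, that $d^t\ge d^{t-1}$, and that $\ln(1+s)\ge2s/3$ for $0\le s\le1/2$. Therefore

$$\Phi_t-\Phi_{t-1}\ge\sum_{j\in S^{t-1}}d^{t-1}(j)\ln\Big(1+\frac{(z(j)-\delta)^+}{2g^{t-1}(j)}\Big)\ge\frac13\sum_{j\in S^{t-1}}d^{t-1}(j)\frac{(z(j)-\delta)^+}{g^{t-1}(j)}.$$

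The last sum is nonnegative, which proves (2.17) if $E$ is empty. Otherwise $\operatorname{vol}_{t-1}(E)\ge1$, and by (2.6) and (2.11) the sum is at least

$$\frac\gamma4\operatorname{vol}_{t-1}(E)-\frac{m\delta}{\theta}=\frac\gamma4\operatorname{vol}_{t-1}(E)-\frac\gamma8\ge\frac\gamma8\operatorname{vol}_{t-1}(E).$$

This proves the claim.

3\. The set $S^t$ is the disjoint union of $F^t$ and $S^{t-1}\setminus E$. Since the volume of a fixed set does not decrease in time,

$$\operatorname{vol}_t(F^t)\le\operatorname{vol}_t(S^t)-\operatorname{vol}_{t-1}(S^{t-1})+\operatorname{vol}_{t-1}(E).$$

Summing over the period and using (2.17), we arrive at

$$\sum_{t=1}^n\operatorname{vol}_t(F^t)\le\Lambda\operatorname{vol}_n(S^n),\qquad \Lambda=1+\frac{24H}{\gamma}. \tag{2.18}$$

4\. Let $X_\ell$ be the total volume of the incoming sets of all steps of level $\ell$. If a period of level $\ell$ is followed by a step of higher level, the incoming set of the first such step contains the last subdomain of the period. Different periods of level $\ell$ give different such steps. At most one period is not followed by a step of higher level, and its last subdomain lies in $U$. Thus (2.18) implies

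$$X_\ell\le\Lambda\Big(N+\sum_{j>\ell}X_j\Big).$$

By downward induction on $\ell$, we get $N+X_1+\dots+X_L\le(1+\Lambda)^LN$. Together with (2.16), this proves (2.15). □

*Remark 2.1.* The number of updates does not appear in (2.15). Both theorems hold for every admissible choice of $i$, $w$ and $c_\ell$, and also when the updates are chosen in response to earlier outputs.

## 3. AN APPLICATION TO THE FAST SOLUTION OF OBSTACLE PROBLEMS

We now choose the parameters and count arithmetic operations on real numbers. The algorithm is given the list of nodes with $f(i)>0$. It can read $f(i)$ or $d(j)$ at unit cost, and column $j$ of $P$ at cost $O(d(j))$. Vectors are stored sparsely, and access to an entry is charged unit cost. Throughout, $C$ denotes an absolute constant whose value may change. We assume that the final set $U$ is nonempty, since otherwise no step is performed.

For the subdomain problems we use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford [1], which builds on fast solvers for directed Laplacians [8]. It enters only the operation counts.

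**Lemma 3.1** ([1]). *Let $B\ge0$ be an $n\times n$ matrix with $\nu$ nonzero entries and spectral radius less than one. Let $K\ge2$ bound both $\|(I-B)^{-1}\|_1$ and $\|(I-B)^{-1}\|_\infty$. Given $s$ and $\zeta\in(0,1/2)$, a randomized algorithm finds, with probability at least $1/2$, a vector $y$ such that $\|s-(I-B)y\|_2\le\zeta\|s\|_2$. It uses $O\big((n+\nu)\ln^C(nK/\zeta)\big)$ operations.*

The residual of $y$ can be checked in $O(n+\nu)$ operations. By repeating a failed solve, we may therefore assume that the accuracy is always attained and that the cost bound holds in expectation.

**Theorem 3.1.** *Let $\kappa,R\ge2$, $\theta>0$ and $\varepsilon\in(0,1]$ be given. Suppose that $\|G_U\|_\infty\le\kappa$ and $f\le R\theta$ throughout a sequence of $T\ge0$ updates. Let $N$ be the final volume of $U$, which need not be known, and put $q=\varepsilon^{-1}\ln(4N\kappa R)$.*

*One can maintain a subsolution $x$ satisfying (2.13) and (2.14), initially and after each update, by linear solves on subsets of the current set $U$. For every $\beta\in(0,1]$, these subsets have total volume at most*

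$$N^{1+\beta}q^{C/\beta}, \tag{3.1}$$

*and the expected number of operations is at most $N^{1+\beta}q^{C/\beta}+CT$.*

*Proof.* 1\. We have $H\le H_0:=\ln(4\kappa R)$. Run Algorithm 2.1 with $m=2$. Whenever it aborts, double $m$ and restart it with the current data. By Lemma 2.2, always $m\le2N$, so there are at most $\log_2(2N)$ runs. In each run take

$$Q=3\varepsilon^{-1}H_0\ln(2m),\qquad L=\Big\lceil\sqrt{\ln m/\ln Q}\,\Big\rceil.$$

Then $4\le Q\le q^4$ and $L\le Q$, so the quantity in parentheses in (2.15) is at most $2+16LQ\le Q^5$. Hence

$$m^{1/L}Q^{5L}\le Q^5\exp\big(6\sqrt{\ln m\,\ln Q}\big)\le m^\beta Q^{5+9/\beta}.$$

Theorems 2.1 and 2.2 now give the error bounds and (3.1).

2\. We show how to meet (2.5). Put $\tau=\delta/(2\kappa)$. Solve the linear problem on $S$ with right side $r_\ell-\tau$, to a residual of at most $\tau$ in the maximum norm. The result $y$, extended by zero, satisfies

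$$r_\ell-2\tau\le Ay\le r_\ell\quad\text{on }S.$$

Since $\|G_S\|_\infty\le\kappa$, it follows that $y\ge G_Sr_\ell-\delta$. Take $w=y^+$. At nodes of $S$ where $y>0$ we have $Aw\le Ay\le r_\ell$. At the other nodes of $S$ we have $Aw\le0\le r_\ell$. Thus (2.5) holds.

3\. To meet (2.6), compute an approximation $\tilde g$ of $g$ with componentwise relative error at most $1/5$. Then compute an approximation $\tilde g^*$ of $G_S^T(d/\tilde g)$ with the same relative error. We obtain $\frac23g^*\le\tilde g^*\le\frac32g^*$, so $c_\ell=\frac23\gamma d/\tilde g^*$ on $S$ satisfies (2.6).

These relative errors follow from absolute ones, because on $S$

$$g\ge\theta,\qquad G_S^T(d/\tilde g)\ge1/\tilde g\ge\theta^{-1}e^{-H_0},$$

while $\|G_S\|_\infty\le\kappa$ and $\|G_S^T\|_\infty\le m\kappa$. The right sides are controlled on $S$ by

$$0\le r_\ell\le u\le\kappa R\theta,\qquad \sigma\le g\le\theta e^{H_0},\qquad d/\tilde g\le2m/\theta.$$

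In all three problems it therefore suffices to apply Lemma 3.1 with $K=m\kappa$ and with $1/\zeta$ polynomial in $m\kappa R/\varepsilon$. The expected cost is at most $\operatorname{vol}(S)q^C$.

4\. A step changes $x$ and the reserves only on $S$. It changes $r$ only on $S$ and at the nonzero positions of the columns indexed by $S$. The values of $b_\ell$ on $S$ follow from the last identity in (2.4). Hence forming $S$, assembling the local problems, and maintaining the list of nodes with $r_0>0$ take $O(L\operatorname{vol}(S))$ operations. An update changes at most one entry of $r$ and one of $d$, and costs $O(1)$. A restart costs $O(LN)$. Adding these costs completes the proof. □

For fixed data, Lemma 2.1(a) allows us to apply the method to its own error. This gives geometric convergence.

**Theorem 3.2.** *Let $P$ and $f$ be fixed, and let $\kappa\ge2$ be a given bound for $\|G_U\|_\infty$. One can compute subsolutions $0=u_0\le u_1\le\dots\le u$ such that*

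$$\|u-u_{n+1}\|_\infty\le\tfrac12\|u-u_n\|_\infty. \tag{3.2}$$

*The cycle leading from $u_n$ to $u_{n+1}$ uses linear solves on subsets of $U$ only. For every $\beta\in(0,1]$, their total volume and the expected number of operations are at most*

$$N^{1+\beta}\big(\ln(4N\kappa)\big)^{C/\beta}. \tag{3.3}$$

*Proof.* Let $y$ be a subsolution with residual $s$. By Lemma 2.1(a), the problem with load $s$ has the solution $u-y$, whose support lies in $U$. If $y'$ is a subsolution of that problem, then $y+y'$ is a subsolution of the original one. Indeed, its residual $s-Ay'$ is nonnegative where $y'>0$, and it is at least $s\ge0$ where $y'=0<y$. It therefore suffices to construct $u_1$.

If $f^+=0$, then $u=0$ and there is nothing to do. Otherwise put

$$\theta=\frac{\|f^+\|_\infty}{4\kappa},\qquad J=\lceil\log_2(4\kappa)\rceil,\qquad y_0=0.$$

For $j=0,\dots,J-1$, apply Theorem 3.1 with $\varepsilon=1/2$, no updates, and the load $s_j=f-Ay_j$. Add the output to $y_j$ to obtain $y_{j+1}$. Since $s_j^+\le u\le\kappa\|f^+\|_\infty$, we may take $R=4\kappa^2$. The positive entries of $s_j$ can be listed in $O(N)$ operations.

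By (2.13) with $D=U$,

$$G_Us_{j+1}^+\le\tfrac12G_Us_j^++\tfrac12\theta\,G_U1.$$

It follows that

$$0\le u-y_J\le G_Us_J^+\le2^{-J}\kappa\|f^+\|_\infty+\theta\kappa\le\tfrac12\|f^+\|_\infty.$$

Lemma 2.1(a) with $y=0$ shows that $f^+\le u$, so $u_1=y_J$ satisfies (3.2). The $J$ applications of Theorem 3.1 give (3.3). □

*Remark 3.1.* The algorithms do not depend on $\beta$. If $q\le N$, the choice $\beta=\sqrt{\ln q/\ln N}$ turns (3.1) into $N\exp(C\sqrt{\ln N\ln q})$. Thus (3.1) is $N^{1+o(1)}$ when $q\le N^{o(1)}$, and (3.3) is $N^{1+o(1)}$ when $\ln\kappa\le N^{o(1)}$. We do not know whether the factor $N^{o(1)}$ can be made polylogarithmic in this generality. Note also that accuracy costs a logarithm for fixed data, but a power of $1/\varepsilon$ for growing data.

## 4. APPLICATIONS TO FINITE ELEMENTS AND DIRECTED GRAPHS

Let $V_h$ be a space of continuous piecewise linear functions on a bounded polyhedral domain $\Omega\subset\mathbf R^n$. The mesh is shape-regular and quasi-uniform, of size $h\le1/2$, and $\{\varphi_i\}$ is the nodal basis. Let $a(\cdot,\cdot)$ be a bilinear form on $V_h$, not necessarily symmetric, such that

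$$a(v,v)\ge a_0\|v\|_{H^1}^2,\qquad |a(v,w)|\le a_1\|v\|_{H^1}\|w\|_{H^1},\qquad a(\varphi_j,\varphi_i)\le0\ \ (i\ne j), \tag{4.1}$$

with $a_0>0$. The last inequality is the sign condition (4.5) of [4]. With $K_h=\{v\in V_h:v\ge0\}$ and a linear functional $\mathcal F$, we seek $u_h\in K_h$ such that

$$a(u_h,v-u_h)\ge\mathcal F(v-u_h)\quad\text{for all }v\in K_h. \tag{4.2}$$

We assume that the stiffness matrix and the load vector can be accessed as in Section 3.

**Theorem 4.1.** *Assume (4.1), and let $N_h\ge1$ be the number of nodes at which $u_h>0$. Each cycle of Theorem 3.2 halves the $L^\infty(\Omega)$ error for (4.2). For every $\beta\in(0,1]$, its expected cost is at most*

$$N_h^{1+\beta}\Big(C_1\ln\frac{a_1}{a_0h}\Big)^{C/\beta},$$

*where $C_1$ depends only on $\Omega$ and the mesh regularity.*

*Proof.* The stiffness matrix $M_{ij}=a(\varphi_j,\varphi_i)$ has nonpositive off-diagonal entries and a positive definite symmetric part. It is therefore a nonsingular M-matrix [9]. With a constant $C_2$ depending only on $\Omega$ and the mesh regularity,

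$$M_{ii}\le C_2a_1h^{n-2},\qquad v^TMv\ge C_2^{-1}a_0h^n\|v\|_2^2.$$

After the rows are divided by $M_{ii}$, we thus have

$$\|G_U\|_\infty\le(\dim V_h)^{1/2}\|G_U\|_2\le(\dim V_h)^{1/2}\,\frac{C_2^2\,a_1}{a_0h^2}.$$

Since $\dim V_h=O(h^{-n})$ and $N=O(N_h)$, the result follows from Theorem 3.2. □

The ratio $a_1/a_0$, which reflects both coefficient jumps and the strength of convection, enters only through its logarithm. Theorem 3.1 applies to the same discretization when the load increases with time, as it does in the variational formulation of Hele-Shaw injection [11].

Optimal stopping gives a nonsymmetric example without a mesh. For a finite Markov chain with transition matrix $\Pi$, discount factor $\vartheta\in(0,1)$ and payoff $\psi$, the value satisfies $V=\max(\psi,\vartheta\Pi V)$. Hence $u=V-\psi$ solves (2.1) with $P=\vartheta\Pi$ and $f=\vartheta\Pi\psi-\psi$, and one may take $\kappa=2/(1-\vartheta)$. Under the access assumptions of Section 3, the cost in Theorem 3.2 is governed by the continuation region and the transitions that lead into it.

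We turn to personalized PageRank. Consider a directed graph with out-degrees $\deg(j)\ge1$, given by its adjacency lists. Let $W_{ij}=1/\deg(j)$ if $j\to i$ is an edge, and $W_{ij}=0$ otherwise. Fix a seed node $i_0$ and $\alpha,\xi\in(0,1)$. As in [2, 10], a vector $\pi\ge0$ is a *$\xi$-approximate PageRank vector* if

$$\pi=\alpha\big(I-(1-\alpha)W\big)^{-1}(1_{\{i_0\}}-\rho)\quad\text{for some }0\le\rho\le\xi\deg.$$

The push method of [2] finds one in $O(1/(\alpha\xi))$ operations. The following result carries the almost linear dependence on $1/\xi$ obtained in [13] from undirected to directed graphs, provided that $\ln(1/\alpha)\le\xi^{-o(1)}$.

**Theorem 4.2.** *On any such directed graph, a $\xi$-approximate PageRank vector can be computed in an expected number of operations which, for every $\beta\in(0,1]$, is at most*

$$\xi^{-1-\beta}\Big(\ln\frac{16}{\alpha\xi}\Big)^{C/\beta}.$$

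*Proof.* Take $P=(1-\alpha)W$ and $f=1_{\{i_0\}}-\frac\xi2\deg$. The columns of $P$ sum to $1-\alpha$. Summing the equation $Au=f$ over $U$ therefore gives

$$\alpha\|u\|_1+\frac\xi2\sum_{j\in U}\deg(j)\le1.$$

Thus $N\le4/\xi$ and $\|u\|_\infty\le1/\alpha$. The entries of $G_U$ are at most $1/\alpha$, so we may take $\kappa=4/(\alpha\xi)$.

After $\lceil\log_2(2/(\alpha\xi))\rceil$ cycles of Theorem 3.2, we have a subsolution $x$ whose residual satisfies $r^+\le u-x\le\xi/2$. Put

$$\rho=1_{\{i_0\}}-Ax=r+\tfrac\xi2\deg.$$

Then $\rho\le\xi\deg$. Also $\rho\ge0$, because $r\ge0$ where $x>0$ and $Ax\le0$ where $x=0$. Hence $\pi=\alpha x$ is a $\xi$-approximate PageRank vector, and its cost follows from (3.3). □

Finally, Theorem 3.1 has content even when the obstacle is never touched. It then maintains every component of the solution of a changing linear system to a prescribed relative accuracy.

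**Theorem 4.3.** *Let $P\ge0$ and $f$ undergo $T$ updates. Suppose that $1\le f\le R$ and $\|(I-P)^{-1}\|_\infty\le\kappa$ throughout, with given $\kappa,R\ge2$. Let $N$ be the number of nodes plus the final number of nonzero entries of $P$, and let $\varepsilon\in(0,1)$. One can maintain a vector $x$ such that*

$$(1-\varepsilon)(I-P)^{-1}f\le x\le(I-P)^{-1}f$$

*after every update. For every $\beta\in(0,1]$, the total expected cost is at most*

$$N^{1+\beta}\big(\varepsilon^{-1}\ln(4N\kappa R)\big)^{C/\beta}+CT.$$

*Proof.* Here $U$ contains all the nodes and $u=(I-P)^{-1}f$. Apply Theorem 3.1 with $\theta=1$ and tolerance $\varepsilon/2$. Since $f^++\theta\le2f$, the estimate (2.14) gives $0\le u-x\le\varepsilon u$. □

For example, take $f=1$ and let $P$ be a fixed positive multiple of the adjacency matrix of a directed graph. Theorem 4.3 then maintains all Katz centralities under edge insertions, as long as the series defining them converges and they remain bounded by $\kappa$.
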